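# Minimax Rates of Multi-Complementary and Unlabeled Learning for Cross-Entropy and Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-complementary and unlabeled learning (MCUL), a sample carries either a random set of classes to which it does not belong or no label at all. The known estimation error bounds are weighted sums of inverse square roots of the sample sizes, and they require a bounded loss. We determine the minimax error over models of a given size, up to universal constants, for every loss, every number of classes and every mixture of label-set sizes. For the softmax cross-entropy we obtain a closed form, which extends with a matching lower bound to infinite models. Two new effects appear. When each sample leaves $s$ candidates among many classes, the error decays as $n^{-s/(2s-1)}$. Moreover, two samples with different label-set sizes can together give a polynomially smaller error than either gives alone.

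## 1 Introduction

Exact class labels are expensive when there are many classes, while ruling out a class is often easy. *Complementary-label learning* trains a classifier from such exclusions. Ishida et al. [1, 2] constructed unbiased risk estimators for one complementary label per sample. Cao, Liu and Xu [3] and Feng et al. [4] treated several complementary labels per sample, and [3] also included unlabeled data.

The bounds in [3, 4] have the parametric order in the sample sizes, but they do not tell us the best achievable error. They see the loss only through its range and its Lipschitz constant. They also treat each label-set size separately and then average the results. Finally, their boundedness assumption excludes the softmax cross-entropy with unrestricted scores, which is the loss used in the experiments of [3].

In this paper, we study the minimax estimation error of MCUL. Let $K$ be the number of classes. Our contributions are the following.

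- **Arbitrary losses and models.** We prove an upper bound that needs no boundedness, convexity or smoothness of the loss (Theorem 3). Over models with $M$ elements it is optimal up to a universal constant for each individual loss, whatever the amount of unlabeled data (Theorem 5). In the setting of [3] it improves the complexity term, in expectation, by a factor of order at least $\sqrt K$.
- **The cross-entropy rate.** We compute the minimax rate in closed form for all mixtures of label-set sizes, and for finite and infinite models (Theorem 7). With $n$ samples that each leave $s\ge2$ candidates, and $n$ large enough for learning to be possible, it is
$$\sqrt s\Big(\frac{\ln M}{n}\Big)^{\frac{s}{2s-1}}+s\sqrt{\frac{\ln M}{(K-s)n}} .$$
- **Interaction of label-set sizes.** Two samples that each allow cross-entropy error of order $\epsilon$ can together allow error of order $\epsilon^{7/6}$. No average of separate bounds can capture this.

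Section 2 reviews earlier work and Section 3 sets up the framework. Section 4 states the general bounds, Section 5 evaluates them, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Review of Multi-Complementary and Unlabeled Learning

### 2.1 Ordinary Classification Problem

Let $(X,Y)$ have an unknown distribution $P$ on $\mathbb R^d\times[K]$, where $K\ge2$. A loss is any measurable $\ell:\mathbb R^K\times[K]\to[0,\infty)$. A decision function $g:\mathbb R^d\to\mathbb R^K$ has risk $R(g)=\mathbb E\,\ell(g(X),Y)$. A model $\mathcal H$ is a set of measurable decision functions.

With ordinary labels, competing with a finite model is known as model selection aggregation. Audibert [5] showed how its rate depends on the curvature of the loss. An optimal learner must in general predict outside the model. For the squared loss, Rakhlin, Sridharan and Tsybakov [6] treated infinite models by learning within the cells of a partition and aggregating the results.

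### 2.2 Learning from Complementary Labels

For each $c\in\{1,\dots,K-1\}$ we observe $n_c$ pairs $(X,\overline Y)$. Given $(X,Y)$, the set $\overline Y$ is uniform among the $c$-subsets of $[K]\setminus\{Y\}$. We also observe $n_u$ unlabeled inputs. All samples are independent.

The main theorem of [3] concerns the minimizer $\hat g$ of an unbiased empirical risk over a product model $\mathcal G^K$. Suppose the loss is $L_\ell$-Lipschitz and bounded by $C_\ell$, and let $\alpha_c$ be convex weights. The theorem states that, with probability at least $1-\delta$,
$$R(\hat g)-\inf_{\mathcal G^K}R\le\sum_c2K\Big(\frac{K-1}c+1\Big)\alpha_c\Big(2KL_\ell\mathfrak R_{n_c}(\mathcal G)+C_\ell\sqrt{\frac{\ln(2K/\delta)}{2n_c}}\Big).\tag{1}$$
Here $\mathfrak R_m$ is the Rademacher complexity, assumed to be $O(m^{-1/2})$. The version with unlabeled data has order $n_u^{-1/2}+\sum_cn_c^{-1/2}$.

The complexity term in [4] has the same order as that in (1). Van Rooyen and Williamson [7] studied mixtures of general corruptions. They proved upper bounds of order $n^{-1/2}$ for bounded losses, and lower bounds based on contraction coefficients. These do not match in general.

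## 3 Proposed Framework

***Notations and Settings:*** Let $n=\sum_cn_c\ge1$. We write $s=K-c$ for the size of the candidate set $S=[K]\setminus\overline Y$, and $p(S)=\sum_{j\in S}p_j$. If $Y$ has law $p$, then $S$ has law
$$W_cp(S)=p(S)\Big/\binom{K-1}{s-1}.$$
Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. The letter $C$ denotes a universal constant, and $\asymp$ denotes equality up to universal factors. Put
$$\kappa_c=\frac{s-1}{c},\qquad N_k=\sum_c\frac{n_c}{1+k\kappa_c},\qquad N=\sum_c\frac{c\,n_c}{s}.$$

A learner may predict outside $\mathcal H$. It may also randomize its predictions, in which case $R$ averages over this randomization. For a convex loss, averaging the scores removes it. The minimax errors are
$$\mathfrak M(\mathcal H)=\inf_{\hat g}\sup_P\Big\{\mathbb ER(\hat g)-\inf_{\mathcal H}R\Big\},\qquad \mathfrak M_M=\sup_{|\mathcal H|\le M}\mathfrak M(\mathcal H).$$
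Throughout, $P$ ranges over the distributions with $\inf_{\mathcal H}R<\infty$.

### 3.1 The Value of Complementary Information

Define the Bayes risk and the divergence of the whole sample by
$$\Phi(p)=\inf_z\sum_yp_y\ell(z,y),\qquad D(p\|q)=\sum_cn_c\,\mathrm{KL}(W_cp\|W_cq).$$
The function $\Phi$ is concave and bounded on the simplex, even if $\ell$ is unbounded.

**Definition 1.** A *split of order $M$* consists of label distributions $p^1,\dots,p^M$ and convex weights $\nu_1,\dots,\nu_M$. It is *uniform* if the weights are equal. Put $\bar p=\sum_m\nu_mp^m$ and $\operatorname{gap}[f]=\sum_m\nu_mf(p^m)-f(\bar p)$. The *gain* and the *information* of the split are
$$J=\operatorname{gap}[-\Phi],\qquad I=\sum_cn_cI_c=\sum_m\nu_mD(p^m\|\bar p),$$
where $I_c=\operatorname{gap}[-\mathsf H\circ W_c]$. Finally,
$$V_M(t)=\sup\{\mathbb EJ:\ \mathbb EI\le t\},$$
where the supremum is over finitely supported random splits of order $M$.

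This is a form of Stratonovich's value of information [8], with the gain measured on true labels and the information on complementary labels. Mixing random splits shows that $V_M$ is concave. It is also nonnegative and nondecreasing, so $V_M(\lambda t)\le\lambda V_M(t)$ for $\lambda\ge1$.

We measure loss vectors in the seminorm
$$\|v\|_{\mathbf n}=\sup_{p\ne q}\frac{|\langle v,p-q\rangle|}{\sqrt{D(p\|q)}},$$
which vanishes exactly on constant vectors. For $p$ with positive entries and $h$ with $\sum_jh_j=0$, the second derivative of $-\mathsf H\circ W_c$ at $p$ in direction $h$ is
$$F_c(p;h)=\binom{K-1}{s-1}^{-1}\sum_{|S|=s}\frac{h(S)^2}{p(S)}.$$

**Lemma 1.**

(a) $\displaystyle\sum_cn_cF_c(p;h)\ge N\sum_j\frac{h_j^2}{Kp_j+2}$.

(b) If $\|v\|_\infty\le1$ and $\|v\|_2^2\le k$, then $\|v\|_{\mathbf n}\le2/\sqrt{N_k}$. In particular, $\|v\|_{\mathbf n}\le2\|v\|_2/\sqrt{N_1}$ for all $v$.

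*Proof.* We use the estimator of [3, 4], namely $\hat v=\sum_jv_j-\frac{K-1}c\sum_{j\in\overline Y}v_j$. Given $Y=y$, its mean is $v_y$. Its variance is zero if $K=2$. Otherwise the formula for sampling without replacement bounds the variance by $\frac{K-1}{K-2}\kappa_c\|v\|_2^2\le2\kappa_c\|v\|_2^2$. Since $\langle v,h\rangle=\sum_S\hat v(S)W_ch(S)$, Cauchy–Schwarz gives
$$\langle v,h\rangle^2\le F_c(p;h)\sum_jv_j^2(p_j+2\kappa_c).$$

For (a), take $v_j=h_j/(p_j+2\kappa_c)$ and use $p_j+2\kappa_c\le(s/c)(Kp_j+2)$.

For (b), the display gives $\sum_cn_cF_c\ge N_k\langle v,h\rangle^2/2$. Taylor's formula then gives $D(p\|q)\ge N_k\langle v,p-q\rangle^2/4$ for positive $p,q$. This extends to the boundary, because mixing both arguments with the uniform law does not increase $D$. ∎

### 3.2 Pooling Different Label-Set Sizes

Number the labeled samples so that their complementary sets have sizes $c_1\ge\dots\ge c_n$. By deleting complementary labels at random, sample $i$ can imitate a sample of size $c_r$ whenever $i\le r$.

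Call a sequence of ranks $(r_1,\dots,r_k)$ *feasible* if there are distinct $i_1,\dots,i_k\in[n]$ with $i_j\le r_j$. For such a sequence, the learner can produce independent samples of sizes $c_{r_1},\dots,c_{r_k}$.

**Lemma 2.** Let $0\le b<n$ be an integer and $n'=n-b$. If $r_1,\dots,r_k$ are independent and uniform on $\{b+1,\dots,n\}$, then they are infeasible with probability at most $(k/n')^{b+1}$.

*Proof.* Let $T_j=\#\{i:r_i\le b+j\}$. Matching the ranks in increasing order succeeds unless $T_j\ge b+j+1$ for some $j\in[n']$. Given $T_j,\dots,T_{n'}$, the variable $T_{j-1}$ is binomial with parameters $T_j$ and $(j-1)/j$. Hence
$$T_j(T_j-1)\cdots(T_j-b)/j^{b+1}$$
is a nonnegative martingale as $j$ decreases from $n'$ to $1$. It starts at a value at most $(k/n')^{b+1}$, and it exceeds $1$ if the matching fails. Doob's maximal inequality finishes the proof. ∎

The case $b=0$ is a classical ballot-type estimate for parking functions.

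## 4 Estimation Error Bounds for Arbitrary Losses and Models

For inputs $x_0,\dots,x_n$, equip $\mathcal H$ with the pseudometric
$$\rho(g,g')^2=\frac1{n+1}\sum_{i=0}^n\big\|\ell(g(x_i),\cdot)-\ell(g'(x_i),\cdot)\big\|_{\mathbf n}^2 .$$
Recall Talagrand's functional [9],
$$\gamma_2(A,\rho)=\inf\sup_{g\in A}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(g).$$
The infimum is over nested partitions of $A$ with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$, and $A_j(g)$ is the cell containing $g$.

Let $\Gamma_M$ be the infimum of $\max_A\gamma_2(A,\rho)$ over partitions of $\mathcal H$ into at most $M$ cells $A$. We write $\mathbb E\Gamma_M$ for its outer expectation over independent inputs.

**Theorem 3 (Estimation error bound).** For every loss, every countable model $\mathcal H$ and every $\eta>0$, there is a learner such that, for all $P$ and all $M\ge1$,
$$\mathbb ER(\hat g)-\inf_{\mathcal H}R\le2V_M(\ln M)+2\,\mathbb E\Gamma_M+\eta .$$
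The learner does not use the unlabeled samples.

The proof is in Appendix A. Countability serves only to ensure measurability. The choice $M=1$ already covers the setting of (1).

**Corollary 4.** Suppose $\mathcal H=\mathcal G^K$, each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz in the Euclidean norm, and $\mathfrak R_m(\mathcal G)\le B/\sqrt m$ for all $m$. Then
$$\mathbb ER(\hat g)-\inf_{\mathcal H}R\le\frac{CK^2L_\ell B}{\sqrt{\sum_cc\,n_c}}+\eta .$$

*Proof.* By Lemma 1(b), $\rho$ is at most $2L_\ell\sqrt{K/(N_1(n+1))}$ times the Euclidean distance between the arrays $(g_k(x_i))_{i,k}$. The majorizing measure theorem [9] states that $\gamma_2(T,\|\cdot\|_2)\le C\,\mathbb E\sup_{t\in T}\langle\xi,t\rangle$ for a standard Gaussian vector $\xi$. For the product model this expectation equals $K\,\mathbb E\sup_{f\in\mathcal G}\sum_i\xi_if(x_i)$.

Write $|\xi_i|=\int_0^\infty1\{|\xi_i|>u\}\,du$ and condition on the $|\xi_i|$. Averaging also over the inputs gives
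$$\mathbb E\sup_{f\in\mathcal G}\sum_i\xi_if(x_i)\le B\int_0^\infty\sqrt{(n+1)\Pr(|\xi_0|>u)}\,du\le2B\sqrt{n+1}.$$
Apply Theorem 3 with $M=1$, and note that $N_1=\sum_cc\,n_c/(K-1)$. ∎

With $\mathfrak R_m=B/\sqrt m$, the complexity term of (1) is at least $4K^{5/2}L_\ell B/\sqrt{\sum_cc\,n_c}$ for every choice of weights. For finite models, Theorem 3 cannot be improved beyond a constant for any loss.

**Theorem 5 (Minimax error).** For every loss, all $K,M\ge2$ and all sample sizes $n_1,\dots,n_{K-1},n_u$,
$$\frac1{200}V_M(\ln M)\le\mathfrak M_M\le2V_M(\ln M).$$
The lower bound holds even if the learner knows the distribution of $X$.

**Theorem 6 (High-probability bound).** For every loss, every model with $M$ elements, and all $\delta\in(0,1)$ and $\eta>0$, there is a learner such that, for every $P$, with probability at least $1-\delta$,
$$R(\hat g)-\min_{\mathcal H}R\le C\,V_M\big(\ln M+\ln(Kn)\ln(2/\delta)\big)+\eta .$$

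These theorems are proved in Appendices B and C.

**Remark 1.** By Theorem 5, unlabeled data change $\mathfrak M_M$ by at most a universal factor. This does not exclude larger gains for particular models or distributions.

## 5 Explicit Minimax Rates

### 5.1 Cross-Entropy

Let $\ell(z,y)=-\ln\operatorname{softmax}(z)_y$, so that $\Phi=\mathsf H$. With the convention $t/0=\infty$, define
$$Z_a=\sum_cn_c\frac{\binom{a-1}{s-1}}{\binom{K-1}{s-1}},\qquad \Psi(t)=\max_{1\le a\le\lfloor K/2\rfloor}\min\Big\{\sqrt{\frac{at}N},\ \frac t{Z_a}\Big\}.\tag{2}$$

The two terms correspond to two ways of detecting a small probability on a group of $a$ classes. One can count how often those classes are excluded, as the unbiased estimator does. One can also wait for a candidate set that lies entirely inside the group.

For infinite models, let $\mathcal N(\mathcal H,\epsilon)$ be the smallest size of a set $\mathcal H'$ of decision functions with the following property. For each $g\in\mathcal H$, some $f\in\mathcal H'$ satisfies $\ell(f(x),y)\le\ell(g(x),y)+\epsilon$ for all $x,y$.

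**Theorem 7 (Minimax error for cross-entropy).** The following hold for all sample sizes.

(a) If $M\ge2$ and $K\ln M\le N$, then
$$\frac1{600}\Psi(\ln M)\le\mathfrak M_M\le20\,\Psi(\ln M).$$
If $K\ln M>N$, then $\mathfrak M_M\ge1/1200$.

(b) Let $\mathsf M:(0,\infty)\to\{2,3,\dots\}$ be nonincreasing, and put $\epsilon_*=\inf\{\epsilon>0:\Psi(\ln\mathsf M(\epsilon))\le\epsilon\}$. If $\epsilon_*<1/2$, then
$$\frac{\epsilon_*}{600}\le\sup_{\mathcal H:\ \mathcal N(\mathcal H,\cdot)\le\mathsf M(\cdot)}\mathfrak M(\mathcal H)\le21\,\epsilon_* .$$

**Corollary 8.** Suppose all $n$ labeled samples have $c$ complementary labels, with $s=K-c\ge2$. If $M\ge2$ and $n\ge(Ks/c)\ln M$, then for the cross-entropy
$$\mathfrak M_M\asymp\sqrt s\Big(\frac{\ln M}n\Big)^{\frac s{2s-1}}+s\sqrt{\frac{\ln M}{cn}} .$$

Both results are proved in Appendix D.

**Remark 2.** The first term in Corollary 8 dominates when $n/\ln M\le(c/s)^{2s-1}$. In this range the exponents for $s=2,3,4,\dots$ are $2/3,3/5,4/7,\dots$, while ordinary labels give exponent $1$.

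Now let $\ln\mathsf M(\epsilon)$ have order $\epsilon^{-q}$ as $\epsilon\to0$. For fixed $q$ and $s$, and $K\ge n$, Theorem 7(b) gives the order $n^{-1/(q+2-1/s)}$. At $s=1$ this is the exponent found by Bilodeau, Foster and Roy [10] for online prediction under a related entropy condition.

**Remark 3 (Interaction of label-set sizes).** Let $M=2$ and $K=m^3$ for an integer $m\ge2$. Consider one sample with $n_{K-2}=m^9$ and another with $n_1=K^2m^{12}$. By Corollary 8, each alone has minimax error of order $m^{-6}$.

For their union, $N\asymp m^{15}$ and $Z_a\asymp(a-1)m^6$. Theorem 7 therefore gives
$$\mathfrak M_2\asymp\max_a\min\Big\{\sqrt a\,m^{-15/2},\ \frac{m^{-6}}{a-1}\Big\}\asymp m^{-7}.$$
A convex combination of bounds for the separate samples, as in (1), cannot go below order $m^{-6}$.

### 5.2 Top-$k$ Error and Brier Loss

The top-$k$ error is $1$ if $y$ is not among the $k$ highest scores and $0$ otherwise, with ties broken by index. The Brier loss is $\|\operatorname{softmax}(z)-e_y\|_2^2$.

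**Theorem 9.** For $M\ge2$, $1\le k\le K/2$ and all sample sizes,
$$\mathfrak M_M^{\text{top-}k}\asymp\min\Big\{1,\sqrt{\frac{\ln M}{N_k}}\Big\},\qquad\mathfrak M_M^{\text{Brier}}\asymp\min\Big\{1,\frac{\ln M}{N_1}\Big\}.$$

The proof is in Appendix E. For these losses, unlike the cross-entropy, the samples contribute additively to an effective sample size. The Brier loss keeps the rate $1/n$ even with one complementary label per sample.

## 6 Conclusion

We determined the minimax estimation error of MCUL over finite models for every loss. For the cross-entropy we evaluated it in closed form for both finite and infinite models. The best exponent depends on the loss, on the number of remaining candidates, and on how the label-set sizes are mixed.

Our learners solve finite games and are not claimed to be computationally efficient. The lower bounds concern the worst model of a given size or entropy. The matching results are in expectation, and we do not claim that the factor $\ln(Kn)$ in Theorem 6 is optimal. Finding an efficient learner that attains (2) remains open.

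## Appendix

### A. Proof of Theorem 3

We pass to a Bayesian problem and use the chain rule for information, following Russo and Van Roy [11] and Lattimore and Szepesvári [12]. The division into cells follows [6]. Chaining of mutual information was used in [13].

**A finite game.** Fix $x_0,\dots,x_n$. Nature chooses $\mathbf y\in[K]^{n+1}$, and a uniform permutation $\sigma$ of $\{0,\dots,n\}$ is drawn. The learner sees $\sigma$ and, for each $i\in[n]$, a complementary set of size $c_i$ for $y_{\sigma(i)}$. It then predicts $Y=y_{\sigma(0)}$. Its cost is its expected loss minus
$$\inf_{g\in\mathcal H}\frac1{n+1}\sum_i\ell(g(x_i),y_i).$$

It suffices to bound the value of this game by $2V_M(\ln M)+2\Gamma_M$. Indeed, given a test input, the learner lists it with the $n$ labeled inputs in random order and plays an $\eta$-minimax strategy. By exchangeability, the listed pairs are independent of $\sigma$. The expectation of the subtracted term is at most $\inf_{\mathcal H}R$.

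To choose the strategy measurably, restrict to rational mixtures of a countable set of scores whose loss vectors are dense. Then take the first $\eta$-minimax strategy in a fixed enumeration.

Nature has finitely many pure strategies. By the minimax theorem, we may therefore assume that $\mathbf y$ has a prior known to the learner.

**An information inequality.** For ranks $\mathbf r=(r_1,\dots,r_k)$ with $k\le n+1$, let $O_{\mathbf r}$ consist of $k$ distinct uniformly random positions, together with complementary sets of sizes $c_{r_1},\dots,c_{r_k}$ for their labels. If $\mathbf r$ is feasible, the learner can produce $O_{\mathbf r}$. The test position is then uniform on the remaining positions, independently of $\mathbf y$.

Draw independent uniform ranks from $[n]$, and let $\tau\le n+1$ be the first length at which they are infeasible. Lemma 2 with $b=0$ gives
$$\mathbb E\tau\ge\sum_{k=0}^n(1-k/n)\ge n/2 .$$
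The weights $n^{-|\mathbf r|}/\mathbb E\tau$ form a probability distribution on the feasible sequences, including the empty one. Let the learner draw $\mathbf r$ from it and retain only $\mathcal F=(\mathbf r,O_{\mathbf r},\sigma(0))$.

Let $U$ be any function of $\mathbf y$. Write $p$ for the law of $Y$ given $\mathcal F$, and $p^U$ for its law given $(\mathcal F,U)$. Put $\phi(\mathbf r)=\mathsf I(U;O_{\mathbf r})$. For feasible $\mathbf r$, the chain rule gives
$$\phi(\mathbf r,r)-\phi(\mathbf r)=\mathbb E\big[\mathrm{KL}(W_{c_r}p^U\|W_{c_r}p)\mid\mathbf r\big].$$
Telescoping up to time $\tau$ yields
$$\mathsf H(U)\ge\mathbb E\phi(r_1,\dots,r_\tau)=\sum_{\mathbf r\text{ feasible}}n^{-|\mathbf r|-1}\sum_{r=1}^n\big[\phi(\mathbf r,r)-\phi(\mathbf r)\big]=\frac{\mathbb E\tau}n\,\mathbb ED(p^U\|p).$$
Hence, for every prior and every $U$,
$$\mathbb ED(p^U\|p)\le2\mathsf H(U).\tag{3}$$

**The cost of not knowing the cell.** Let $g^*=g^*(\mathbf y)$ attain the infimum in the game up to an arbitrarily small error. Assume $\Gamma_M<\infty$. Fix a partition into at most $M$ cells, and nested partitions of each cell, that nearly attain $\Gamma_M$.

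Let $U_j$ be the level-$j$ cell of $g^*$, and put $q_j=p^{U_j}$. The variable $U_0$ takes at most $M$ values. Given $\mathcal F$, it therefore defines a split of order $M$ with mean $p$. By (3),
$$\mathbb E\Phi(p)-\mathbb E\Phi(q_0)\le V_M(2\ln M)\le2V_M(\ln M).\tag{4}$$

**The cost within the cell.** In each cell that contains a value of $g^*$, fix one such value as its representative. Let $v^*$ and $v_j$ be the loss vectors, at the test input, of $g^*$ and of the representative of $U_j$.

The function $g^*$ takes finitely many values, and the cell diameters tend to zero. So for large $j$, the function $g^*$ is at $\rho$-distance zero from its representative. Then $v^*-v_j$ is a constant vector, and
$$\mathbb E\langle q_j-e_Y,v^*\rangle=\mathbb E\langle q_j-e_Y,v_j\rangle=0 .$$
Since $\mathbb E[q_{j+1}\mid\mathcal F,U_j]=q_j$, it follows that
$$\mathbb E\Phi(q_0)-\mathbb Ev^*_Y\le\mathbb E\langle q_0-e_Y,v^*\rangle=\sum_{j\ge0}\mathbb E\langle q_j-q_{j+1},v^*-v_j\rangle .\tag{5}$$

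Apply (3) to the prior conditioned on $U_j$. This gives
$$\mathbb E[D(q_{j+1}\|q_j)\mid U_j]\le2^{j+2}\ln2\le4\cdot2^j .$$
The test position is uniform and independent of $\mathbf y$, so $\mathbb E[\|v^*-v_j\|_{\mathbf n}^2\mid U_j]\le(\operatorname{diam}U_j)^2$. By the definition of the seminorm and Cauchy–Schwarz, (5) is at most $2\,\mathbb E\sum_j2^{j/2}\operatorname{diam}U_j$.

The learner can achieve an expected loss arbitrarily close to $\mathbb E\Phi(p)$. Also, $\mathbb Ev^*_Y$ is the expected average loss of $g^*$. Adding (4) and (5), and letting the approximation errors vanish, proves the theorem. ∎

### B. Proof of Theorem 5

The upper bound follows from Theorem 3, since $\Gamma_M=0$ when $|\mathcal H|\le M$. For the lower bound we first treat uniform splits, using Shannon's random coding idea and Fano's method.

**Lemma 10.** Let $M\ge2$. Suppose that $k=2$, or that $M\ge2^{16}$ and $2\le k\le M^{1/8}$. Consider a finitely supported random uniform split of order $k$ with $\mathbb EI\le(\ln M)/100$. For each distribution $p^j$ occurring in it, fix a score whose expected loss under $p^j$ is at most $\Phi(p^j)+\eta$.

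Then some model with at most $M$ elements, taking only these scores as values, satisfies $\mathfrak M(\mathcal H)\ge\frac12\mathbb EJ-\eta$. This holds even if the law of $X$ is known.

*Proof.* First let $M\ge2^{16}$. Let $X$ encode the random split and an independent uniformly random map $\theta:[M]\to[k]$. This requires only finitely many points of $\mathbb R^d$. Under $P_m$ the label has law $p^{\theta(m)}$, and $g_m(X)$ is the score fixed for $p^{\theta(m)}$.

Draw $m$ uniformly, and let $w$ be its posterior given the data. Under $P_m$, the divergence of the data from the law obtained by drawing labels from $\bar p$ is $\mathbb EI$. Therefore
$$\mathsf I(m;\text{data})\le\mathbb EI\le(\ln M)/100.\tag{6}$$

At a fresh input, the label has posterior law $\sum_j\omega_jp^j$, where $\omega_j=\sum_{m:\theta(m)=j}w_m$. The average excess risk of any learner is thus at least
$$\mathbb E\Big[\Phi\Big(\sum_j\omega_jp^j\Big)-\sum_j\omega_j\Phi(p^j)\Big]-\eta\ \ge\ \mathbb E\big[k\min_j\omega_j\big]\,\mathbb EJ-\eta .\tag{7}$$
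For the inequality, note that the bracket is concave and nonnegative in $\omega$, and equals $J$ at the uniform vector. Moreover, $\omega$ is independent of the fresh split.

Call $m$ *light* if $w_m\le\kappa:=1/(16k^2)$, and let $\mu$ be the total light mass. Then
$$\mathsf H(w)\le(1-\mu)\ln(1/\kappa)+\mu\ln M+\ln2 .$$
Since $\kappa M\ge\sqrt M$, inequality (6) gives
$$1-\mathbb E\mu\le\frac{(\ln M)/100+\ln2}{(\ln M)/2}<\frac14 .$$

Given $w$, the light part of each $\omega_j$ has mean $\mu/k$ and variance at most $\kappa/k$. The largest of the $k$ deviations therefore has expectation at most $\sqrt\kappa$. Hence $\mathbb E[k\min_j\omega_j]\ge\mathbb E\mu-k\sqrt\kappa\ge1/2$.

If $M<2^{16}$, then $k=2$. Use only two hypotheses and let $\theta$ be the identity. Then (6) and (7) still hold, with the divergence in (6) averaged over $m$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the data. Pinsker's inequality gives $\mathrm{TV}^2/2\le(\ln M)/100<1/8$. Hence $\mathbb E[2\min_j\omega_j]=1-\mathrm{TV}\ge1/2$. ∎

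It remains to reduce a general split to uniform ones. We use a tree of the kind used for generating discrete distributions by Knuth and Yao [14]. Take $k=2$ if $M<2^{16}$, and $k=\lfloor M^{1/8}\rfloor$ otherwise. In both cases $M\le k^{16}$.

Represent a split of order $M$ by a step function on $[0,1]$ that equals $p^m$ on an interval of length $\nu_m$. Each $k$-adic interval defines a uniform split of order $k$, formed by the averages of this function over its $k$ children. That split is trivial unless the interval has a jump in its interior. The intervals that do have one have total length at most
$$\sum_{j\ge0}\min\{1,Mk^{-j}\}\le18 .$$

Weight these splits by the lengths of their intervals, and keep the first $j$ levels. By telescoping and concavity, their total information is at most $I$, and their total gain is at least $J-Mk^{-j}\sup\Phi$. Divide the weights by $100$ and put the remaining mass on a trivial split.

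Apply this to each outcome of a random split that nearly attains $V_M(\ln M)$, and take $j$ large. The result has expected information at most $(\ln M)/100$, and expected gain arbitrarily close to $V_M(\ln M)/100$. Lemma 10 finishes the proof. ∎

### C. Proof of Theorem 6

We adapt exploration by optimization [15] and its high-probability form [16]. Put
$$\Lambda=K(n+1),\qquad\beta=\frac1{\ln\Lambda}\le1,\qquad\alpha=\frac1{1+\beta},\qquad b=\lceil\log_2(1/\delta)\rceil .$$
For a positive probability vector $w$ on $[M]$, a *multiplier* is a positive array $u(m,S)$ with $\sum_mw_mu(m,S)=1$ for every $S$.

**Step 1: a multiplier for each split.** Fix $w$, a size $c$, and a split whose weights and probabilities are all positive. Let $Q_m=W_cp^m$ and
$$\Sigma(S)=\sum_mw_m^{1-\alpha}(\nu_mQ_m(S))^\alpha,\qquad u(m,S)=\frac{(\nu_mQ_m(S)/w_m)^\alpha}{\Sigma(S)} .$$
Then $u$ is a multiplier, and
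$$\theta_c:=\sum_{m,S}\nu_mQ_m(S)u(m,S)^{-\beta}=\sum_S\Sigma(S)^{1/\alpha}.$$
Put $Q=\Sigma^{1/\alpha}/\theta_c$ and $A_m=\sum_SQ_m^\alpha Q^{1-\alpha}\le1$. Hölder's inequality gives
$$\theta_c^\alpha=\sum_m\nu_m^\alpha w_m^{1-\alpha}A_m\le\Big(\sum_m\nu_mA_m^{1/\alpha}\Big)^\alpha\le\Big(\sum_m\nu_mA_m\Big)^\alpha .$$

Let $Q_0$ be the uniform law on candidate sets, and $Q'=(nQ+Q_0)/(n+1)$. Then $Q_m\le KQ_0\le\Lambda Q'$, and $\sum_SQ_m^\alpha (Q')^{1-\alpha}\ge A_m-\beta/n$. On $[0,\Lambda]$ we have
$$x\ln x-x+1\le\frac{11}\beta\,(\alpha x+1-\alpha-x^\alpha).$$
To see this, note that both sides and their first derivatives vanish at $1$. The second derivatives compare as required because $\alpha(1-\alpha)\Lambda^{\alpha-1}\ge\beta/(4e)$. Consequently,
$$I_c\le\sum_m\nu_m\mathrm{KL}(Q_m\|Q')\le\frac{11}\beta(1-\theta_c)+\frac{11}n .\tag{8}$$

**Step 2: one round.** Put $E=\beta\ln M+\ln(2/\delta)$ and $t=22E/\beta+b\ln K+11$. By concavity, there is $\lambda>0$ such that every split of order $M$ satisfies
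$$J\le V_M(t)+\eta/2+\lambda(I-t).$$
Write $I=\sum_{r=1}^nI_{c_r}$. Use $I_{c_r}\le\ln K$ for $r\le b$, and (8) for $r>b$. With $\lambda'=11\lambda/\beta$, we obtain
$$J+\lambda'\sum_{r>b}(\theta_{c_r}-1)\le V_M(t)+\eta/2-2\lambda'E .\tag{9}$$

We claim that for each input $x$ and each $w$ there are a randomized score $f_w(x)$ and multipliers $u_r$ such that, for all $m$ and $y$,
$$\ell(f_w(x),y)-\ell(g_m(x),y)+\lambda'\sum_{r>b}\mathbb E_{S\sim W_{c_r}e_y}\big[u_r(m,S)^{-\beta}-1\big]<V_M(t)+\eta-2\lambda'E.\tag{10}$$

The left sides are finitely many convex functions of the law of the score and of the multipliers. By the minimax theorem, it suffices to bound the infimum of their average under each law $\pi(m,y)=\nu_mp^m_y$. If $\pi$ is positive, a nearly optimal score for $\bar p$ and Step 1 bound this infimum by the right side of (9). The infimum is finite and concave in $\pi$, so the bound extends to all $\pi$. This proves the claim.

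Since (10) is strict, a measurable choice can be made from a countable family as in Appendix A. For the multipliers we use normalized rational arrays.

**Step 3: the learner.** If $n\le b$, the sum in (10) is empty, and $f_w$ already has excess risk at most $V_M(t)+\eta$. Otherwise let $n'=n-b$ and $T=\lceil n'/2\rceil$, and start from uniform weights $w^0$.

In round $i$, draw a uniform rank $r\in\{b+1,\dots,n\}$ and take a fresh sample $(x,S)$ with $c_r$ complementary labels. Set $w^i_m=w^{i-1}_mu_r(m,S)$, using the multiplier chosen for $(x,w^{i-1})$. The output $\hat g$ is the uniform mixture of $f_{w^0},\dots,f_{w^{T-1}}$.

Assume first that fresh samples are always available. Let $g_m$ minimize the risk, and let $\psi_i$ be the conditional mean of $u_r(m,S)^{-\beta}-1$ in round $i$. Integrating (10) gives
$$R(f_{w^{i-1}})-R(g_m)+\lambda'n'\psi_i\le V_M(t)+\eta-2\lambda'E .$$
In particular, $\psi_i$ is finite.

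The process $(w^i_m)^{-\beta}\exp(-\sum_{j\le i}\psi_j)$ is a nonnegative supermartingale that starts at $M^\beta$. Since $w^T_m\le1$, Markov's inequality gives $-\sum_{i\le T}\psi_i\le E$ with probability at least $1-\delta/2$. Averaging over the rounds and using $n'/T\le2$ gives $R(\hat g)-R(g_m)\le V_M(t)+\eta$.

The output uses only $T-1\le n'/2$ ranks, which can be drawn in advance. By Lemma 2, they are feasible with probability at least $1-\delta/2$. In that case the actual data supply the required samples. Finally, $t\le C(\ln M+\ln(Kn)\ln(2/\delta))$, and the concavity of $V_M$ gives the theorem. ∎

### D. Proofs of Theorem 7 and Corollary 8

Put $a_0=\lfloor K/2\rfloor\ge K/3$. The ratio $\binom{a-1}{s-1}/\binom{K-1}{s-1}$ vanishes for $s>a$ and is at most $(a/K)^{s-1}$. For $s\le a_0$ we have $2^{1-s}\le1/s\le2c/(Ks)$. Hence $Z_{a_0}\le2N/K$, and taking $a=a_0$ in (2) gives
$$\Psi(t)\ge\tfrac12\min\{1,Kt/N\}.\tag{11}$$

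**Lemma 11.** For the cross-entropy, $V_M(t)\le10\Psi(t)$ whenever $0<t\le N/K$.

*Proof.* Integrating Frullani's formula gives
$$u\ln u-u=\int_0^\infty\big(e^{-\lambda u}-1+\lambda ue^{-\lambda}\big)\frac{d\lambda}{\lambda^2},\qquad u\ge0 .$$
Fix a split. Put $G_s(\lambda)=\sum_{|S|=s}\operatorname{gap}[e^{-\lambda p(S)}]$ and $G=G_1\in[0,K]$. Affine functions have zero gap, so
$$J=\int_0^\infty G(\lambda)\frac{d\lambda}{\lambda^2},\qquad I_c=\binom{K-1}{s-1}^{-1}\int_0^\infty G_s(\lambda)\frac{d\lambda}{\lambda^2}.\tag{12}$$
We bound the first integral separately below and above a threshold $\Lambda>0$.

*Small $\lambda$.* The integral over $(0,\Lambda)$ equals $\operatorname{gap}[\sum_j\varphi(p_j)]$, where
$$\varphi''(u)=\int_0^\Lambda e^{-\lambda u}d\lambda\le\min\{\Lambda,1/u\}\le\frac{K+2\Lambda}{Ku+2}.$$
By Lemma 1(a), the function $-\frac{K+2\Lambda}N\sum_cn_c\mathsf H(W_cp)-\sum_j\varphi(p_j)$ is convex on the simplex. Therefore
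$$\int_0^\Lambda G\,\frac{d\lambda}{\lambda^2}\le\frac{K+2\Lambda}N\,I .\tag{13}$$

*Large $\lambda$.* Let $B_s$ be the piecewise linear interpolation of $j\mapsto\binom js$ on the nonnegative integers. It is convex and nondecreasing, and $B_s(0)=0$. We claim that
$$G_s(\lambda)\ge B_s(G(\lambda)).\tag{14}$$
For $s=1$ this is an equality. Let $s\ge2$, and let $p$ be random, equal to $p^m$ with probability $\nu_m$. Put
$$u_j=\lambda(\bar p_j-p_j),\qquad d_j=(e^{-\lambda p_j}-e^{-\lambda\bar p_j})_+\in[0,1].$$
For every $S$ of size $s$,
$$e^{-\lambda\bar p(S)}\big(e^{u(S)}-1-u(S)\big)\ge\prod_{j\in S}d_j .$$
If some $j\in S$ has $u_j\le0$, the right side is zero and the left side is nonnegative. Otherwise put $b_j=e^{u_j}-1\ge u_j$, and use $\prod(1+b_j)\ge1+\sum b_j+\prod b_j$.

The left side has expectation $\operatorname{gap}[e^{-\lambda p(S)}]$. Given $p$, let $T$ be a sum of independent Bernoulli variables with means $d_j$. Summing over $S$ gives $G_s\ge\mathbb E\binom Ts\ge B_s(\mathbb ET)$. Since $\mathbb ET\ge G$, this proves (14).

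Let $a\ge1$ be an integer. Where $G\ge2a$, convexity and the inequality $\binom{2a}s\ge a\binom a{s-1}$ give
$$G_s\ge\frac G{2a}\binom{2a}s\ge\frac G2\binom{a-1}{s-1}.$$
By (12), it follows that $Z_a\int_{\{G\ge2a\}}G\,\lambda^{-2}d\lambda\le2I$. The rest of $(\Lambda,\infty)$ contributes at most $2a/\Lambda$ to $J$.

*Combining the bounds.* Add (13), choose $\Lambda=\sqrt{aN/t}$, and average over a random split with $\mathbb EI\le t$. This gives
$$V_M(t)\le\frac{Kt}N+4\sqrt{\frac{at}N}+\frac{2t}{Z_a}.\tag{15}$$
For $a=a_0+1$ the last term can be omitted, because $G\le K<2a$.

Let $a$ be the smallest integer in $[1,a_0]$ with $t/Z_a\le\Psi(t)$, or let $a=a_0+1$ if there is none.

- If $a=1$, then $I\ge n_{K-1}J=Z_1J$, so $V_M(t)\le t/Z_1\le\Psi(t)$.
- If $a\ge2$, then $t/Z_{a-1}>\Psi(t)$, so (2) forces $\sqrt{(a-1)t/N}\le\Psi(t)$. Now (11) and (15) give $V_M(t)\le(4+4\sqrt2)\Psi(t)\le10\Psi(t)$. ∎

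**Lemma 12.** Let $M\ge2$ and $0<\epsilon\le\min\{1,\Psi(\ln M)\}$. For the cross-entropy there is a model with $|\mathcal H|\le M$, $\mathcal N(\mathcal H,\epsilon)=1$ and $\mathfrak M(\mathcal H)\ge\epsilon/600$.

*Proof.* Let $a$ attain the maximum in $\Psi(\ln M)$, and fix $A\subset[K]$ of size $a$. Let $\pi_A$ and $\pi_{A^c}$ be the uniform laws on $A$ and its complement. Put $\zeta=\epsilon/200$ and
$$\bar p=(1-\zeta)\pi_{A^c}+\zeta\pi_A,\qquad h=\zeta(\pi_A-\pi_{A^c}).$$
Consider the uniform split $\bar p\pm h$. Every coordinate contributes a nonnegative amount to $J$, and those in $A$ contribute $\zeta\ln2$ in total. So $J\ge\zeta\ln2$.

Bounding KL by $\chi^2$ gives $I_c\le F_c(\bar p;h)$. For $S\subset A$ we have $h(S)=\bar p(S)$. These sets therefore contribute $\zeta\binom{a-1}{s-1}/\binom{K-1}{s-1}$ to $F_c$.

For the other sets, put $T=|S\cap A|<s$. Then
$$\bar p(S)\ge\frac{s-T+1}{4K},\qquad|h(S)|=\frac{\zeta K}{a(K-a)}\Big|T-\frac{sa}K\Big|\le\frac{2\zeta}a\Big|T-\frac{sa}K\Big| .$$
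With $S$ uniform among the $s$-subsets, their contribution is at most
$$\frac{16K^2\zeta^2}{sa^2}\,\mathbb E\frac{(T-sa/K)^2}{s-T+1}.\tag{16}$$

Let $T'$ count the marked items in $s+1$ draws without replacement from $K+1$ items, of which $a$ are marked. For $0\le j\le s$,
$$\frac{\Pr(T=j)}{s-j+1}=\frac{K+1}{(s+1)(K-a+1)}\Pr(T'=j).$$
Put $\mu=ac/(K(K+1))\le1$. Then $\mathbb ET'-sa/K=\mu$ and $\operatorname{Var}T'\le(s+1)\mu$. So the expectation in (16) is at most
$$\frac{(K+1)(s+2)\mu}{(s+1)(K-a+1)}\le\frac{3ac}{K^2}.$$
Summing over $c$ gives
$$I\le\frac{48\zeta^2N}a+\zeta Z_a\le\Big(\frac{48}{200^2}+\frac1{200}\Big)\ln M\le\frac{\ln M}{100}.$$

Apply Lemma 10 with $k=2$. As scores, use the logarithms of $\tilde p^\pm$, the mixtures of $\bar p\pm h$ with a sufficiently small amount of the uniform law. Since $\frac12\zeta\ln2>\epsilon/600$, the resulting model has $\mathfrak M(\mathcal H)\ge\epsilon/600$.

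Finally, $\sum_y\max\{\tilde p^+_y,\tilde p^-_y\}\le1+2\zeta$. The constant prediction proportional to this maximum covers the model at level $\ln(1+2\zeta)\le\epsilon$. ∎

**Proof of Theorem 7.** In (a), the upper bound follows from Theorem 5 and Lemma 11. If $K\ln M\le N$, then $\Psi(\ln M)\le1$, and Lemma 12 applies with $\epsilon=\Psi(\ln M)$. If $K\ln M>N$, it applies with $\epsilon=1/2$ by (11).

For (b), first take $\epsilon\in(\epsilon_*,1/2)$. By monotonicity, $\Psi(\ln\mathsf M(\epsilon))\le\epsilon$, so (11) gives $K\ln\mathsf M(\epsilon)\le N$. Applying (a) to a cover at level $\epsilon$ gives $\mathfrak M(\mathcal H)\le20\epsilon+\epsilon$.

Next take $\epsilon<\epsilon_*$ and $M=\mathsf M(\epsilon)$, so that $\Psi(\ln M)>\epsilon$. The model of Lemma 12 has covering number $1$ at levels $\epsilon'\ge\epsilon$, and at most $M\le\mathsf M(\epsilon')$ at levels $\epsilon'<\epsilon$. It therefore satisfies the entropy condition. Letting $\epsilon\to\epsilon_*$ in both bounds proves (b). ∎

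**Proof of Corollary 8.** Put $\tau=(\ln M)/n\le1$ and $x=\tau^{1/(2s-1)}$. We must show that $\Psi(\ln M)\asymp\sqrt s\,x^s+s\sqrt{\tau/c}$. The first term of the minimum in (2) is $\sqrt{as\tau/c}$.

For the upper bound, this term is at most $\sqrt2\,s\sqrt{\tau/c}$ when $a\le2s$. When $a>2s$, we have $c\ge K/2$ and $Z_a\ge n(a/2K)^{s-1}$. If in addition $a\le2Kx$, the first term is at most $2\sqrt s\,x^s$. If instead $a>2Kx$, the second term is at most $x^s$.

For the lower bound, $a=\lfloor s/2\rfloor$ has $Z_a=0$, which gives $\Psi\ge s\sqrt{\tau/(3c)}$. If $Kx<2$, then $\sqrt s\,x^s\le s\sqrt{\tau/c}$ and we are done. Otherwise take $a=\lfloor Kx/2\rfloor\ge Kx/4$. The first term is then at least $\frac12\sqrt s\,x^s$, and the second is at least $2^{s-1}x^s\ge\sqrt s\,x^s$. ∎

### E. Proof of Theorem 9

By Theorem 5, it suffices to evaluate $V_M(t)$. For both losses, $0\le\Phi\le1$.

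For the top-$k$ error, let $A_m$ be a set of $k$ most probable classes under $p^m$. Lemma 1(b) gives
$$J\le\sum_m\nu_m\langle1_{A_m},p^m-\bar p\rangle\le2\sqrt{I/N_k}.$$
For the Brier loss, $\Phi(p)=1-\|p\|_2^2$, and the same lemma gives
$$J=\sum_m\nu_m\|p^m-\bar p\|_2^2\le4I/N_1 .$$
Averaging over random splits proves the upper bounds.

For the lower bounds, take disjoint sets $A,A'$ of size $k$. Let $\bar p$ be the average of the uniform laws on $[K]$ and on $A\cup A'$. For $0<\zeta\le1$, put $h=\frac\zeta{4k}(1_A-1_{A'})$, and consider the uniform split $\bar p\pm h$.

Data processing gives $I_c\le\sum_jh_j^2/\bar p_j\le\zeta^2/2$. We also have $\sum_{|S|=s}h(S)^2=\binom{K-2}{s-1}\|h\|_2^2$ and $\bar p(S)\ge s/(2K)$. Hence
$$I_c\le F_c(\bar p;h)\le\frac{2K}s\cdot\frac c{K-1}\cdot\frac{\zeta^2}{8k}\le\frac{\zeta^2c}{2ks}.$$
The two bounds together give $I_c\le\zeta^2/(1+k\kappa_c)$, so $I\le\zeta^2N_k$.

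The gain is $\zeta/4$ for the top-$k$ error. With $k=1$, it is $\zeta^2/8$ for the Brier loss. Choosing $\zeta^2=\min\{1,t/N_k\}$ completes the proof. ∎

## References

[1] T. Ishida, G. Niu, W. Hu, M. Sugiyama. Learning from complementary labels. NeurIPS, 2017.

[2] T. Ishida, G. Niu, A. K. Menon, M. Sugiyama. Complementary-label learning for arbitrary losses and models. ICML, 2019.

[3] Y. Cao, S. Liu, Y. Xu. Multi-complementary and unlabeled learning for arbitrary losses and models. arXiv:2001.04243, 2020.

[4] L. Feng, T. Kaneko, B. Han, G. Niu, B. An, M. Sugiyama. Learning with multiple complementary labels. ICML, 2020.

[5] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. Annals of Statistics 37, 2009.

[6] A. Rakhlin, K. Sridharan, A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. Bernoulli 23, 2017.

[7] B. van Rooyen, R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.

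[8] R. L. Stratonovich. Theory of Information and its Value. Springer, 2020.

[9] M. Talagrand. Upper and Lower Bounds for Stochastic Processes. Springer, 2014.

[10] B. Bilodeau, D. J. Foster, D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. ICML, 2020.

[11] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR 17, 2016.

[12] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.

[13] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[14] D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In Algorithms and Complexity, Academic Press, 1976.

[15] T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

[16] D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
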